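# A Direct Proof of Greedy Optimality for Target Localization

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper revisits the problem of locating a random interval by a fixed number of noisy questions, when the loss is the final posterior entropy plus a multiple of the total cost. The target has a prior density, the noise is memoryless, and there are finitely many question types. Sznitman et al. (2013) proved that a greedy policy is then optimal for every horizon, and they computed the value function. We obtain their full theorem by evaluating Bayes' formula at the true target, taking logarithms and averaging. The proof is self-contained. It needs no dynamic programming, no identities for mutual information and no concavity theorem for channels.

## 1. Introduction

We study a search in which each question tests whether an unknown interval lies inside a chosen window. The searcher also chooses the type of the question, which fixes its price and the noise in its answer. Sznitman et al. (2013) introduced this model to decide where, and for how long, an electron microscope should scan.

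Their main result, Theorem 4.2 of that paper, says that planning ahead brings no advantage. For a target with a density, memoryless noise and finitely many types, maximizing the immediate gain at each step minimizes the expected final entropy plus weighted cost.

Here we give a simpler proof. Instead of following the entropy of the posterior, we follow one number, the height of the posterior density at the true target. Each answer multiplies this height by a likelihood ratio. The expected logarithm of the height is minus the expected entropy, and the expected logarithm of the ratio is the information term in the gain. A single expectation therefore evaluates every policy, and the best policies can be read off.

The closest argument we know is that of Pallone et al. (2017), for a related model without costs. It already avoids dynamic programming, but passes through a series of identities for conditional entropy and mutual information. Our proof removes these as well. The expansion of the log-posterior that replaces them is known from feedback communication (Shayevitz & Feder, 2011). Our contribution is the short and complete derivation of the localization theorem from it.

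Sec. 2 reviews earlier proofs and Sec. 3 sets up the model. Sec. 4 contains the whole proof. Sec. 5 explains what remains true on the finite grid used in microscopy, and Sec. 6 concludes.

## 2. Related Literature

Searching by repeatedly splitting the posterior goes back to Horstein (1963). Jedynak et al. (2012) used dynamic programming to prove that greedy policies are optimal for a point target under entropy loss. Sznitman et al. (2013) added interval targets and costs. They express the one-step entropy reduction as a mutual information, identify it with a function of the queried probability, and cite the concavity of that function to obtain a maximizer. Backward induction and the optimality principle complete their proof. Ding & Castañón (2015) extend the dynamic programming approach to several sensors.

A second approach parallels the classical proof that feedback does not increase the capacity of a memoryless channel (see Cover & Thomas, 1991). Pallone et al. (2017) carry it out for preference learning in three stages. Their Theorem 2 shows that a noisy answer carries the same information about the target as about the true answer. Their Theorem 3 computes this information using symmetry and maximizes it using concavity. A corollary then sums over time by the chain rule. That corollary is the cost-free analogue of our identity (6), and includes the characterization of optimal policies. Their argument can be adapted to include costs.

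Finally, Shayevitz & Feder (2011) expand the log-posterior at the true message point as a sum of log-likelihood ratios in order to analyze posterior matching. Related expressions for total information appear in Gorantla & Coleman (2011) and Foster et al. (2021). This expansion is the elementary fact behind the symmetry and the chain rule of mutual information. Applied once to the whole sequence of answers, it makes the separate stages above unnecessary.

## 3. Formulation and Objective

The target $X^*=(X_1^*,X_2^*)$ has a density on the triangle $\Delta=\{0<x_1<x_2<1\}$. The entropy of a density $g$ is $H(g)=-\int g\log g$, with logarithms in base 2 and $0\log 0=0$. Since $-s\log s\le 1$ and $\Delta$ has finite area, every density on $\Delta$ has an entropy in $[-\infty,\infty)$.

The question at time $i$ is a triple $X_i=(a_i,b_i,k_i)$ with $0<a_i<b_i<1$ and $k_i\in\{1,\dots,K\}$. It costs $W(k_i)\in\mathbb R$, and its true answer is
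$$Z_i=z_i(X^*),\qquad\text{where } z_i(x)=\mathbb 1\{a_i\le x_1,\ x_2\le b_i\}.$$
A *policy* chooses $X_i$ as a measurable function of the history $B_i$ of earlier questions and observed answers. For a randomized policy, the history also contains a random seed independent of $X^*$.

Each type $k$ comes with two densities $f_0^k,f_1^k$ on $\mathbb R$. The noise is memoryless: given $X^*$ and $B_i$, the observed answer $Y_{i+1}$ has density $f_{Z_i}^{k_i}$. We extend the notation to all $u\in[0,1]$ by
$$f_u^k=uf_1^k+(1-u)f_0^k .$$

Let $p_i$ be the density of $X^*$ given $B_i$, and put
$$F_i(a,b)=P(a\le X_1^*,\ X_2^*\le b\mid B_i),\qquad U_i=F_i(a_i,b_i).$$
Given $B_i$, the true answer $Z_i$ is Bernoulli$(U_i)$, so $Y_{i+1}$ has density $f_{U_i}^{k_i}$. Bayes' formula reads
$$p_{i+1}(x)=p_i(x)\,\frac{f^{k_i}_{z_i(x)}(Y_{i+1})}{f^{k_i}_{U_i}(Y_{i+1})}.\tag{1}$$

**Objective:** Fix a horizon $N$ and a weight $\lambda\ge0$. Suppose the search starts at time $n\le N$ from the density $p_n=p$, with cost $t$ already paid. The final cost is $T_N=t+\sum_{i=n}^{N-1}W(k_i)$. Writing $E^\pi$ for expectation under the policy $\pi$ from this state, the value function is
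$$V(p,n,t)=\inf_\pi E^\pi\big[H(p_N)+\lambda T_N\big].\tag{2}$$
A policy is *optimal* if it attains the infimum.

## 4. Optimality of Greedy Policies

We begin with the gain of a question. Dropping the superscript $k$ from the densities, define
$$\varphi(u,k)=\int\Big(uf_1\log\frac{f_1}{f_u}+(1-u)f_0\log\frac{f_0}{f_u}\Big)\,dy,\tag{3}$$
where a term is zero if the factor before its logarithm is zero. This is the mean of $\log\big(f_Z(Y)/f_u(Y)\big)$ when $Z$ is Bernoulli$(u)$ and $Y$ has density $f_Z$ given $Z$.

That logarithm has mean absolute value at most 4. Indeed, $|\log r|\le r+1/r$, and both $uf_1$ and $(1-u)f_0$ are at most $f_u$, so
$$uf_1\Big|\log\frac{f_1}{f_u}\Big|+(1-u)f_0\Big|\log\frac{f_0}{f_u}\Big|\ \le\ f_1+f_0+f_u\ \le\ 2(f_0+f_1).\tag{4}$$

The integrand in (3) can also be written as
$$uf_1\log f_1+(1-u)f_0\log f_0-f_u\log f_u.\tag{5}$$
Thus (3) agrees with the definition $\varphi=H(f_u)-uH(f_1)-(1-u)H(f_0)$ of Sznitman et al. (2013) whenever the latter makes sense.

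The *gain* is $G(u,k)=\varphi(u,k)-\lambda W(k)$, and $G^*$ is its supremum over $u\in[0,1]$ and $k\in\{1,\dots,K\}$. A policy is *greedy* if $G(U_i,k_i)=G^*$ almost surely at every step. Equivalently, $F_i(a_i,b_i)$ is a maximizer $u^*_{k_i}$ of $\varphi(\cdot,k_i)$, and $k_i$ maximizes $\varphi(u_k^*,k)-\lambda W(k)$. These are the conditions in the original theorem.

We first check that they can be met. As in the original paper, the window comes from the intermediate value theorem.

**Lemma 4.1.** *In the model of Sec. 3, a greedy policy exists.*

*Proof.* Expression (5) is continuous in $u$, vanishes at $u=0$ and $u=1$, and is nonnegative because $s\log s$ is convex. By (4) and dominated convergence, $\varphi(\cdot,k)$ has the same three properties, so it attains its maximum at some point of $(0,1)$. As there are finitely many types, $G(u^*,k^*)=G^*$ for some $k^*$ and some $u^*\in(0,1)$.

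Since $p_i$ is a density, $s\mapsto F_i(s,1-s)$ is continuous and nonincreasing on $[0,\frac12]$, going from 1 to 0. Let $s_i\in(0,\frac12)$ be the first point at which it equals $u^*$, and ask $(s_i,1-s_i,k^*)$. This choice is measurable, because $s_i\le s$ exactly when $F_i(s,1-s)\le u^*$. □

We can now evaluate all policies at once.

**Theorem 4.2.** *In the model of Sec. 3, for every starting state $(p,n,t)$ and every policy $\pi$,*
$$E^\pi\big[H(p_N)+\lambda T_N\big]=H(p)+\lambda t-\sum_{i=n}^{N-1}E^\pi\big[G(U_i,k_i)\big].\tag{6}$$
*Every greedy policy is optimal, and*
$$V(p,n,t)=H(p)+\lambda t-(N-n)G^*.\tag{7}$$
*If $H(p)$ is finite, then every optimal policy is greedy.*

*Proof.* Set $x=X^*$ in (1), take logarithms and sum over $i$:
$$-\log p_N(X^*)=-\log p(X^*)-\sum_{i=n}^{N-1}\log\frac{f^{k_i}_{Z_i}(Y_{i+1})}{f^{k_i}_{U_i}(Y_{i+1})}.\tag{8}$$
Each density here is evaluated at the random variable it describes, so its value is almost surely positive and finite.

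Now take expectations. Given $B_N$, the target has density $p_N$, so the left side has mean $E^\pi[H(p_N)]$. The first term on the right has mean $H(p)$. Given $B_i$, the $i$th summand has mean $\varphi(U_i,k_i)$, by the definition (3). The expectations may be taken term by term, even if $H(p)=-\infty$: the summands are integrable by (4), and the other two terms have integrable positive parts because $-s\log s\le1$. Adding $\lambda E^\pi[T_N]$ to both sides gives (6).

The sum in (6) is at most $(N-n)G^*$, with equality exactly when $\pi$ is greedy. A greedy policy exists by Lemma 4.1, and the remaining claims follow. □

The one-step lemma of Sznitman et al. (2013), on which their induction rests, is now the special case $N=n+1$. Note also that the proof never uses the entropies of the noise densities, so these need not be finite or even defined.

## 5. The EM Scanning Strategy on a Grid

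For electron microscopy (EM), Sznitman et al. (2013) restrict the target and the windows to a finite grid. They point out that a window of probability $u^*$ may then be unavailable, so Lemma 4.1 can fail.

The proof of (6) does not use that lemma. For a single target on a grid, with the noise model of Sec. 3, it holds unchanged when $p_i$ is a mass function and $H(p_i)$ is its Shannon entropy. The right side of (7) therefore remains a lower bound on $V$, and every policy satisfies
$$0\ \le\ E^\pi\big[H(p_N)+\lambda T_N\big]-V(p,n,t)\ \le\ \sum_{i=n}^{N-1}E^\pi\big[G^*-G(U_i,k_i)\big].$$
A policy whose questions always have gain within $\varepsilon$ of $G^*$ is thus within $(N-n)\varepsilon$ of optimal. This does not establish exact optimality on the grid, and the bound can be weak once the posterior concentrates on one candidate.

## 6. Conclusion

For an interval target with a density, observed through finitely many types of memoryless noise, greedy optimality and the value function both come from averaging the logarithm of Bayes' formula at the true target. Beyond this step, the proof needs only one elementary bound on the log-likelihood ratio and a continuity argument showing that the largest gain is always available.
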